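# How Much Can a Convergent Theory-Selection Rule Overlook?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pednault's rule for inferring a probabilistic theory counts the length of the theory twice. It converges whenever the data are random with respect to some theory. This paper asks the converse question: once the rule has converged, how much regularity can remain in the data? The answer is exactly one half. There is a sequence on which the rule settles on a fair coin, although one algorithm correctly predicts every second bit from the bits before it. In general, a rule that gives theory length the weight $\lambda>1$ can overlook a computable set of predictable positions if and only if the set contains at most $(1-1/\lambda)n+O(1)$ of the first $n$ positions. The sequences that mislead such a rule occupy exactly the Turing degrees that compute the halting problem. Admitting theories that are defined only on the observed data does not remove the failure.

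## 1. INTRODUCTION

When a learner stops revising its theory, it is tempting to conclude that whatever the theory leaves unexplained is noise. A convergence theorem does not justify this conclusion. It says that the learner settles if an adequate theory exists, and it allows the learner to settle in other cases too.

This paper examines those other cases for the selection rule of Pednault [1988]. In that framework a theory $p$ is a program, of length $\ell(p)$, that bets on successive bits and thereby assigns a probability $p(x)$ to each string $x$. Its excess code length is

$$d(x\,\|\,p)=\ell(p)-\log p(x)-\min_q\,[\ell(q)-\log q(x)]. \tag{1}$$

The rule minimizes $\ell(p)+d(x\,\|\,p)$. This is the same as minimizing

$$\lambda\,\ell(p)-\log p(x) \tag{2}$$

with $\lambda=2$, whereas the minimum description length (MDL) rule has $\lambda=1$. Pednault showed that if some theory keeps $d$ bounded along the data, then the rule makes only finitely many distinct selections.

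Later guarantees for rules of the form (2) run in the same direction. Poland and Hutter [2005] and Hutter [2009] treat $\lambda=1$. Milovanov [2020] treats larger weights on individual Martin-Löf random sequences, and Li *et al.* [2026] treat approximate minimization for every $\lambda\ge1$. All of them assume that the data come from a model in the class.

Without that assumption the weights behave very differently. If MDL settles, then $d$ is bounded. Pednault's rule, however, can settle on a fair coin while half of the bits are predictable, and the fraction one half is exact to within a constant number of bits (Theorem 2). The predicting algorithm halts on every prefix of the actual data, though not on all strings. Theorems 3 and 4 determine what the data must contain for this to happen. Theorem 5 shows that a linear amount of regularity is still overlooked when such partial algorithms are themselves admitted as theories.

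Two bodies of work come closest. The first separates computable randomness from Martin-Löf randomness. The separating sequences can be highly compressible [Muchnik *et al.* 1998; Merkle 2008], can yield unbounded winnings to a partial strategy [Ambos-Spies 1998], and occupy exactly the high degrees [Nies *et al.* 2005]. Those results need each rival's winnings only to be finite. To make (2) settle, a rival of length $k$ must be held to winnings of order $2^{\lambda k}$. This requirement changes both the possible compression and the possible degrees.

The second is algorithmic statistics. It exhibits compressible finite strings that no simple model explains, and relates them to the halting problem [Gács *et al.* 2001; Vereshchagin and Vitányi 2004; Antunes *et al.* 2017]. The minimum of Pednault's score is in fact a form of the coarse sophistication of Antunes and Fortnow [2009]. The general characterizations in that theory concern one string at a time and allow errors of order $\log n$. Whether a rule settles depends on all prefixes of one sequence, to constant precision.

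## 2. JUDGING A SETTLED THEORY

Write $X_{1:n}$ for the first $n$ bits of an infinite sequence $X$. Logarithms are in base two.

Pednault does not fix a programming language. We use an optimal prefix-free machine, and write $K$ for its prefix complexity. A *program* is an input on which this machine halts. Programs are enumerated in stages, finitely many at each stage and none at stage 0. Let $\Omega_t$ be the sum of $2^{-\ell(q)}$ over the programs enumerated by stage $t$. Its limit is Chaitin's number $\Omega<1$.

The output of a program $q$ is read as an algorithm. We say that $q$ *bets after* $x$ if there is a number $q(0\mid x)\in[0,1]$ that this algorithm, given $x$ and any $\alpha$, approximates to within $2^{-\alpha}$. Put $q(1\mid x)=1-q(0\mid x)$, and let $q(x)$ be the product of the fractions staked on the successive bits of $x$. A *theory* is a program that bets after every string. A *partial theory for* $X$ is a program that bets after every prefix of $X$. Fix a theory $u$ that always bets $1/2$.

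A theory $p$ is *optimal* on $X$ if, for each theory $q$, we have $q(x)=O(p(x))$ on the prefixes of $X$. It is *uniformly optimal* if $d(x\,\|\,p)$ is bounded on those prefixes. These are Pednault's Conditions 7 and 10. In current terminology they say that $X$ is, respectively, computably random and Martin-Löf random for $p$.

**Definition 1.** Let $f(k)=k+h(k)$, where $h$ is computable, rational-valued, nonnegative and nondecreasing. The *score* of $q$ on $x$ is $f(\ell(q))-\log q(x)$. The rule $R_f$ *selects* the theories of least score. It *settles* on $X$ if only finitely many theories are selected on prefixes of $X$. It is *misled* by $X$ if it settles although no theory is uniformly optimal on $X$.

We write $R_\lambda$ when $f(k)=\lambda k$. From now on $\lambda>1$ is rational.

The following standard facts will be used [Downey and Hirschfeldt 2010; Nies 2009]. Here "random" means Martin-Löf random for the fair coin.

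- **(F1)** If an algorithm with input $a$ lists strings $z$ with computable weights $\mu(z)$ of total at most 1, then $K(z\mid a)\le-\log\mu(z)+O(1)$.
- **(F2)** A sequence $Y$ is random if and only if $K(Y_{1:n})\ge n-O(1)$. In that case every lower semicomputable $\Psi\ge0$ with $\Psi(y0)+\Psi(y1)\le2\Psi(y)$ is bounded on the prefixes of $Y$.
- **(F3)** The binary expansion of $\Omega$ is random. Hence $\Omega$ lies in only finitely many members of any computable list of rational intervals of finite total length.
- **(F4)** (Kučera–Gács.) Every sequence $B$ is computable, with a computable bound on the oracle use, from some random $Y$ that is itself computable from $B$ and the halting problem.
- **(F5)** If $u$ is optimal on $X$, then the frequency of ones in $X$ tends to $1/2$.

It is convenient to replace real bets by rational ones. Given a program $q$ and a string $x$, let $\delta=2^{-|x|-3}$. Run $q$ to accuracy $\delta$, clip its answer to a rational $r\in[0,1]$, and put $\tilde q(0\mid x)=(r+\delta)/(1+2\delta)$. If $q$ bets after $x$, this computation halts, and $\tilde q(b\mid x)\ge(1-2\delta)\,q(b\mid x)$ for both bits $b$. Multiplying gives

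$$\tilde q(x)\ge q(x)/2 \tag{3}$$

whenever $q(x)$ is defined. Set $\tilde q(x)=0$ if one of the required computations diverges. Otherwise $\tilde q(x)$ is a positive rational. The capital $M_q(x)=2^{|x|}\tilde q(x)$ always satisfies

$$M_q(x0)+M_q(x1)\le2M_q(x). \tag{4}$$

The first lemma states what settling does guarantee. A *clopen* set of sequences is one specified by a finite list of prefixes.

**Lemma 1.** Suppose that $R_f$ selects $p$ on infinitely many prefixes of $X$. Then:

(a) $p$ is optimal on $X$.

(b) There is a constant $c$ such that every clopen set $A$ containing $X$ satisfies $-\log\tilde p(A)\le f(K(A)+c)+1$.

*Proof.* Since $u$ has finite score, $p$ is positive on all prefixes of $X$. Let $e$ be a total algorithm that, after each string, either places a rational bet or says "stop." Suppose that it first stops on $X$ at the prefix $x$.

Betting as $e$ until it stops, and as $p$ afterwards, gives a theory of length at most $K(e)+O(1)$. Its ratio to $p$ equals $e(x)/p(x)$ on all longer prefixes. Since $p$ is selected on one of them,

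$$\log\frac{e(x)}{p(x)}\le f(K(e)+O(1)). \tag{5}$$

For (a), fix a theory $q$. Given $j$, let $D=\lceil f(j)\rceil$. By approximating $p(x)$ we obtain a decidable test that accepts $x$ whenever $\tilde q(x)\ge2^{D+1}p(x)$, and accepts only if $\tilde q(x)>2^Dp(x)$. Let $e$ follow $\tilde q$ until the test accepts. Then $K(e)=O(\log j)$, so for large $j$ Equation 5 prevents $e$ from stopping on $X$. Thus $\tilde q/p$ is bounded along $X$, and by (3) so is $q/p$.

For (b), let $e$ bet according to $\tilde p$ conditioned on $A$, and stop at the length of the longest string specifying $A$. Then $e(x)=\tilde p(x)/\tilde p(A)$ and $K(e)\le K(A)+O(1)$. Apply (3) and (5). ∎

By part (a) and Equation 3, $p$ and $\tilde p$ agree along $X$ to within a constant factor. Part (b) limits the advantage that a partial theory can have over $p$.

**Theorem 1.** Suppose that $R_\lambda$ selects $p$ on infinitely many prefixes of $X$. Then every partial theory $r$ for $X$ satisfies

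$$r(X_{1:n})=O\big(p(X_{1:n})^{1/\lambda}\big).$$

*Proof.* For $D\ge2$, let $S_D$ consist of the strings $x$ with $\tilde r(x)\ge2^D\tilde p(x)^{1/\lambda}$ that have no proper prefix with this property. The set $S_D$ is prefix-free, so $\sum_{x\in S_D}\tilde r(x)\le1$. It can also be enumerated from $D$. By (F1), its members satisfy

$$K(x)\le-\tfrac1\lambda\log\tilde p(x)-D+O(\log D).$$

If $x$ is a prefix of $X$, then Lemma 1(b), applied to the set of extensions of $x$, gives $-\log\tilde p(x)\le\lambda K(x)+O(1)$. Together these inequalities imply $\lambda D\le O(\log D)$. Hence $X$ has no prefix in $S_D$ when $D$ is large, and the theorem follows from (3). ∎

To recognize misleading sequences we will use one further observation.

**Lemma 2.** If $u$ is optimal on $X$ and $X$ is not random, then no theory is uniformly optimal on $X$.

*Proof.* For each $x$, some theory of length at most $K(x)+O(1)$ stakes everything on $x$. If $d(x\,\|\,p)$ were bounded along $X$, we would therefore have $K(x)\ge-\log p(x)-O(1)\ge|x|-O(1)$. This contradicts (F2). ∎

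## 3. HIDING PREDICTABLE BITS

Call a set $P$ of positions *predictable* in $X$ if one algorithm outputs the $n$th bit of $X$ on input $X_{1:n-1}$, for every $n\in P$. Say that a rule *settles on a fair coin* if it settles, and each theory $p$ that it selects infinitely often satisfies $p(X_{1:n})=\Theta(2^{-n})$.

**Theorem 2.** For a computable set $P$ of positions, the following are equivalent:

(1) There is a sequence $X$ in which $P$ is predictable and on which $R_\lambda$ settles on a fair coin.

(2) $|P\cap[1,n]|\le(1-1/\lambda)\,n+O(1)$.

When these hold, $X$ can be chosen to carry the bits of $\Omega$, in order, in the positions outside $P$.

For Pednault's rule we may thus put $\Omega$ in the odd positions and compute each even bit from the bits before it.

The idea is to use the bits of $\Omega$ seen so far as a clock. Each bit in $P$ is chosen against the programs that have placed their bets before the clock runs out. A program that is late may double its money, but it cannot be late often enough to pay its penalty.

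Choosing bits against a weighted sum of gamblers is the classical method of the separations cited in the introduction. Hölzl *et al.* [2024] pad $\Omega$ and use its convergence stages as a clock to obtain a Schnorr random sequence on which a partial strategy succeeds. What is needed here in addition is an exact account of lateness. We state it in a form that will also serve in Section 4.

**Lemma 3.** Let $P$ be computable with infinite complement, and let $m:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. Write a random sequence $Y$ into the positions outside $P$. Suppose that an algorithm computes the first $m(n)$ bits of $\Omega$ from $n$ and the bits of $Y$ that land before position $n$. Put

$$N(k)=|\{n\in P: m(n)<k\}|.$$

Then the remaining positions can be filled to give a sequence $X$ in which $P$ is predictable and on which $u$ is optimal. Moreover, there is a constant $C$ such that, for every integer $a\ge0$, all but finitely many theories $q$ satisfy

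$$\forall n\quad-\log q(X_{1:n})\ge n-\ell(q)-N(\ell(q)-a)-C. \tag{6}$$

*Proof.* We first define the clock. Let $\nu(k)$ be the least $n$ with $m(n)>k$. Let $t(q,k)$ be the first stage by which $q$ has been enumerated and the bets of $\tilde q$ after all strings shorter than $\nu(k)$ have been computed. This stage may be infinite, but it is finite when $q$ is a theory.

Suppose that $n=|x|+1$ belongs to $P$. Run the given algorithm on $n$ and the bits of $x$ outside $P$. If it returns $\omega$, let $T(x)$ be the first stage $t$ with $\Omega_t\ge0.\omega$, if there is one. The function $T$ is partial computable. When $T(x)$ is defined, call $q$ *punctual* at $x$ if $t(q,m(n))\le T(x)$, and *late* otherwise. The punctual programs form a finite list that can be computed from $x$.

Next we define *admissible* strings and weights $w_q(x)$ by induction.

- The empty string is admissible, with weights $2^{-\ell(q)}$.
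- If $x$ is admissible and $|x|+1\notin P$, then $x0$ and $x1$ are admissible, with unchanged weights.
- If $x$ is admissible, $|x|+1\in P$, and $T(x)$ is defined, let $\psi(x)$ be the least bit $b$ minimizing
$$\sum_{q\text{ punctual at }x}w_q(x)\,M_q(xb).$$
Then $x\psi(x)$ is admissible. The weights of the late programs are halved, and the other weights are unchanged.

The function $\psi$ is partial computable. Let $X$ be the sequence with admissible prefixes that carries $Y$ outside $P$. It exists because, along it, each $\omega$ is a true prefix of $\Omega$, so that $T$ is defined. The algorithm for $\psi$ shows that $P$ is predictable in $X$.

To bound the winnings on $X$, define for admissible $x$

$$\Phi(x)=\sum_q w_q(x)\,M_q(x),$$

where the sum is over all programs. Its initial value is $\Omega$. At a position outside $P$, Equation 4 gives $\Phi(x0)+\Phi(x1)\le2\Phi(x)$. At a position in $P$ we have $\Phi(x\psi(x))\le\Phi(x)$. Indeed, the punctual part of the sum does not increase, by (4) and the choice of $\psi(x)$. A late program at most doubles its capital while its weight is halved.

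Let $F(y)$ be the shortest admissible string whose bits outside $P$ spell $y$. Put $\Psi(y)=\Phi(F(y))$, or $\Psi(y)=0$ if there is no such string. Since $F$ is partial computable, $\Psi$ is lower semicomputable. The two inequalities just proved give $\Psi(y0)+\Psi(y1)\le2\Psi(y)$. By (F2), $\Psi$ is bounded along $Y$, and therefore $\Phi$ is bounded along $X$.

Let $L_q$ be the number of prefixes of $X$ at which the theory $q$ is late. Its weight never falls below $2^{-\ell(q)-L_q}$. The bound on $\Phi$ and Equation 3 then give

$$-\log q(X_{1:n})\ge n-\ell(q)-L_q-C, \tag{7}$$

with $C$ independent of $q$ and $n$.

It remains to bound $L_q$. Fix $a\ge0$. For each pair $(q,k)$ with $k\ge\ell(q)-a$ and $t=t(q,k)$ finite, list the interval $[\Omega_t,\Omega_t+2^{-k}]$. The total length of these intervals is at most

$$\sum_q2^{a+1-\ell(q)}\le2^{a+1}.$$

By (F3), only finitely many of them contain $\Omega$.

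Now suppose that a theory $q$ is late at $X_{1:n-1}$. Let $k=m(n)$, and let $\omega$ be the first $k$ bits of $\Omega$. Lateness implies

$$0.\omega\le\Omega_{t(q,k)}\le\Omega\le0.\omega+2^{-k}.$$

So if $k\ge\ell(q)-a$, the interval listed for $(q,k)$ contains $\Omega$. Consequently, for all but finitely many theories, lateness occurs only at positions $n\in P$ with $m(n)<\ell(q)-a$. For these theories $L_q\le N(\ell(q)-a)$, and (7) gives (6).

The same argument shows that each theory is late for only finitely many values of $k$. Each value corresponds to finitely many positions. Thus every $L_q$ is finite, and (7) shows that $u$ is optimal. ∎

*Proof of Theorem 2.* Assume statement (1). Let $r$ stake everything on the prediction at positions in $P$, and bet $1/2$ elsewhere. Theorem 1 gives

$$2^{|P\cap[1,n]|-n}=r(X_{1:n})=O(2^{-n/\lambda}),$$

which is statement (2).

Assume statement (2). Apply Lemma 3 with $Y=\Omega$, taking $m(n)$ to be the number of positions outside $P$ that precede $n$. If $s_k$ is the $k$th position outside $P$, then $N(k)=s_k-k$. The hypothesis at $n=s_k$ gives $s_k\le\lambda k+O(1)$. Hence $N(k)\le(\lambda-1)k+b$ for some constant $b$ and all $k\ge0$. By (6), all but finitely many theories have score

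$$\lambda\ell(q)-\log q(X_{1:n})\ge n+(\lambda-1)a-b-C$$

for every $n$. Choose $a$ so large that this exceeds $n+\lambda\ell(u)$, the score of $u$. None of these theories is ever selected, so $R_\lambda$ settles. A theory selected infinitely often is optimal by Lemma 1(a). Since $u$ is also optimal, the two agree along $X$ to within a constant factor. ∎

The failure shows in the rule's forecasts. Let $p$ be selected infinitely often on this $X$, and let $p_i$ be the fraction it stakes on the true $i$th bit. If $q$ averages the bets of $p$ and $u$, then

$$\frac{q(X_{1:n})^2}{2^{-n}\,p(X_{1:n})}=\prod_{i\le n}\Big(1+\frac{(p_i-1/2)^2}{2p_i}\Big).$$

The left side is bounded, so $p_i\to1/2$. (This averaging argument is standard; see [Milovanov 2020].) By contrast, when $P$ is infinite, Solomonoff's normalized predictor gives the true bits in $P$ a probability tending to 1 [Lattimore *et al.* 2011, Theorem 11].

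## 4. EXTRACTING THE HALTING PROBLEM

The construction used $\Omega$ and a linear surcharge $h$. One may ask whether simpler data could mislead the rule, and whether a gentler surcharge would be safe. The next theorem answers both questions.

**Theorem 3.** If $h$ is bounded, no sequence misleads $R_f$. If $h$ is unbounded, a Turing degree contains a sequence that misleads $R_f$ if and only if it computes the halting problem.

*Proof.* If $p$ is selected on $x$, then $d(x\,\|\,p)\le\sup h$. Along any sequence, $d$ is either bounded or tends to infinity [Pednault 1988, Theorem 1]. So when $h$ is bounded, a theory selected infinitely often is uniformly optimal. This proves the first statement.

Now let $p$ be selected infinitely often on $X$. For $D\ge1$, enumerate the set

$$V_D=\Big\{x:\ \sum_q2^{-\ell(q)}\tilde q(x)>2^D\tilde p(x)\Big\},$$

listing finitely many strings at each stage and none before stage $D$. Let $O_{D,t}$ be the clopen set of sequences with a prefix listed by stage $t$. Summing over the minimal listed strings gives

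$$\tilde p(O_{D,t})\le2^{-D}. \tag{8}$$

By (1), (3) and Lemma 1(a), there is a constant $c_1$ such that every prefix $x$ of $X$ with $d(x\,\|\,p)\ge D+c_1$ belongs to $V_D$.

Suppose that $X$ misleads the rule. Then $X$ has a prefix in every $V_D$. Given $i$, put $D=\lceil f(i)\rceil+2$, and use $X$ to find a stage $\tau(i)$ with $X\in O_{D,\tau(i)}$.

Suppose that the $i$th Turing machine halts after $t\ge\tau(i)$ steps. Then $O_{D,t}$ contains $X$ and can be computed from $i$ alone. Lemma 1(b) and (8) give

$$f(i)+2\le f(O(\log i))+1,$$

which is false for large $i$. With finitely many exceptions, then, machine $i$ halts if and only if it halts within $\tau(i)$ steps. Thus $X$ computes the halting problem.

Conversely, let $h$ be unbounded and let $Z$ compute the halting problem. Apply (F4) to the interleaving of $Z$ and $\Omega$. This gives a random $Y$ of the same degree as $Z$. It also gives a computable, nondecreasing, unbounded $m$ such that the first $\lfloor n/2\rfloor$ bits of $Y$ compute the first $m(n)$ bits of $\Omega$.

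Computably choose even numbers $n_1<n_2<\cdots$ with $h(m(n_i))\ge2i$, and let $P$ be the set of these numbers. At least $\lfloor n/2\rfloor$ positions outside $P$ precede $n$, so Lemma 3 applies. The choice of the $n_i$ gives $N(k)\le h(k)/2$. By (6) with $a=0$, all but finitely many theories have score at least $n+h(\ell(q))/2-C$ for every $n$. For long $q$ this exceeds the score of $u$, so $R_f$ settles on the resulting $X$.

Betting on the infinitely many predictable bits shows, by (F2), that $X$ is not random. By Lemma 2, it misleads the rule. Finally, $X$ and $Y$ compute each other. ∎

For linear penalties the relationship is quantitative. Up to a logarithmic term, each bit that Pednault's rule overlooks reveals the halting problem for inputs one bit longer.

**Theorem 4.** Suppose that $R_\lambda$ selects $p$ on infinitely many prefixes of $X$. There are a constant $c$ and an algorithm with the following property. Given a prefix $x$ of $X$ and an integer $D$ with $2\le D\le d(x\,\|\,p)-c$, the algorithm outputs the complete list of programs of length at most

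$$\frac{D}{\lambda-1}-c\log D .$$

The coefficient $1/(\lambda-1)$ cannot be increased.

*Proof.* We cut an enumeration at stages that have short descriptions, as is done for finite strings in algorithmic statistics [Gács *et al.* 2001; Antunes *et al.* 2017]. With the sets $O_{D,t}$ of the preceding proof, put

$$\beta_t=\tfrac14\Big(\Omega_t+\sum_{E\ge1}E^{-2}\,2^E\,\tilde p(O_{E,t})\Big).$$

These computable rationals are nondecreasing and start at $\beta_0=0$. They tend to a limit $\beta<1$, which they never reach. Let $t_j$ be the first stage at which $\beta_t$ is at least the largest multiple of $2^{-j}$ strictly below $\beta$. Then $t_0=0$, the $t_j$ are nondecreasing and unbounded, and $\beta-\beta_{t_j}\le2^{-j}$. Both $t_j$ and $t_{j+1}$ can be computed from $j$ and the $j+1$ bits that specify the relevant multiple of $2^{-j-1}$.

Take $c\ge c_1$, so that $x\in V_D$. The algorithm finds the stage $\tau$ at which $x$ is listed. Let $j$ be least with $X\in O_{D,t_{j+1}}$. Then $\tau>t_j$, and $X$ belongs to $A=O_{D,t_{j+1}}\setminus O_{D,t_j}$. This set satisfies

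$$\tilde p(A)\le4D^2\,2^{-D-j},\qquad K(A)\le j+O(\log(D+j)).$$

Lemma 1(b) gives $D+j\le\lambda j+O(\log(D+j))$. It follows that $j\ge D/(\lambda-1)-O(\log D)$.

Since $\Omega-\Omega_\tau\le2^{2-j}$, every program shorter than $j-2$ has been enumerated by stage $\tau$. For $c$ large enough, the required list can therefore be read off at that stage.

For sharpness, take the sequence of Theorem 2 with $|P\cap[1,n]|=(1-1/\lambda)n+O(1)$. It has $K(X_{1:n})\le n/\lambda+O(\log n)$, so we may take $D=(1-1/\lambda)n-O(\log n)$. The list of all programs of length at most $k$ has complexity at least $k-O(\log k)$, because it lets us find a string of complexity greater than $k$. If that list is computed from $X_{1:n}$ and $D$, then $k\le D/(\lambda-1)+O(\log D)$. ∎

## 5. ADMITTING PARTIAL THEORIES

The predictor of Theorem 2 is ineligible for selection because it diverges on some strings that are never observed. A natural repair is to let every program compete on $x$, provided that it bets after each proper prefix of $x$. Call the resulting rule $R_\lambda^*$. The repair is not sufficient: with Pednault's weight, a quarter of the data can still be redundant.

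**Theorem 5.** There is a sequence $X$ on which $R_\lambda^*$ settles, and every partial theory $q$ for $X$ satisfies $q(X_{1:n})=O(2^{-n})$, although

$$K(X_{1:n})\le\tfrac12\,(1+1/\lambda)\,n+o(n).$$

The clock of Section 3 is no longer adequate, since a partial theory can read it too. We use a search instead. As is usual for weighted description lengths [Barron and Cover 1991], we raise each capital to a fractional power, here $\theta=1/\lambda$.

Put $c=\ell(u)+3$, and choose $L$ with $\sum_{\ell(q)>L}2^{-\ell(q)}\le2^{-c}$. Let $w_q=2^{c-\ell(q)}$ if $\ell(q)>L$, and $w_q=2^{-\ell(q)}$ otherwise. These weights sum to at most 2. Define $v_q(y)=w_qM_q(y)^\theta$, with one modification: once this value reaches 4 or more, it is frozen on all extensions.

In this section let $\Phi(y)=\sum_qv_q(y)$, and let $\Phi_t(y)$ be the sum of the finitely many terms computed by stage $t$. Arrange that $v_q(y0)$ and $v_q(y1)$ appear at the same stage, and no earlier than $v_q(y)$. The numbers $\Phi_t(y)$ are algebraic, so they can be compared effectively with rationals.

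Concavity gives $v_q(y)\ge\frac12v_q(y0)+\frac12v_q(y1)$. Since capital at most doubles, we also have $v_q(y)\ge2^{-\theta}v_q(y1)$. For $t\le s$, apply the first inequality to the programs whose values at $y0$ and $y1$ appear by stage $t$. Apply the second to those whose values appear after stage $t$ and by stage $s$. This yields

$$\Phi_s(y)\ge\tfrac12\Phi_t(y0)+\tfrac12\Phi_t(y1)+2^{-\theta}\big[\Phi_s(y1)-\Phi_t(y1)\big]. \tag{9}$$

The last coefficient exceeds $1/2$, and this is the source of the compression. For a string $z$ with $a$ zeros and $b$ ones, put $\mu(z)=2^{-a-\theta b}$.

**Lemma 4.** Let $C$ and $\eta$ be positive rationals, let $j\ge1$, and suppose that $\Phi(\sigma)\le C$. Then some string $z$ of length $j$ satisfies $\Phi(\sigma z)\le C+\eta$ and

$$K(z\mid\sigma,j,C,\eta)\le-\log\mu(z)+\log(1+C/\eta)+O(1).$$

*Proof.* Call the extensions of $\sigma$ by $j$ bits *leaves*. Run Visit$(\sigma)$, where Visit$(y)$ is the following recursive procedure. The stage advances only during waits.

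- If $y$ is a leaf, wait for a stage $s$ with $\Phi_s(y)>C+\eta$. Then *reject* $y$ and return.
- Otherwise, run Visit$(y0)$. If it returns at a stage $t$ with $\Phi_t(y1)\le C$, run Visit$(y1)$. Then return.

At any moment, let $W(y)$ be the sum of $\mu(z)$ over the rejected leaves $yz$. If $y$ is not a leaf, then $W(y)=\frac12W(y0)+2^{-\theta}W(y1)$. Let $I(y)$ be 1 if Visit$(y)$ has returned, and 0 otherwise. We claim that, with $s$ the current stage,

$$\Phi_s(y)\ge\eta\,W(y)+C\,I(y). \tag{10}$$

This is immediate for leaves. For other strings, argue by induction from the leaves upward.

If Visit$(y0)$ has not returned, then $W(y1)=I(y)=0$, and $\Phi_s(y)\ge\frac12\Phi_s(y0)\ge\eta W(y)$.

Otherwise, let it have returned at stage $t$. By induction, $\Phi_t(y0)\ge C+\eta W(y0)$. If $\Phi_t(y1)>C$, then $W(y1)=0$, and (9) gives $\Phi_s(y)\ge C+\eta W(y)$. If $\Phi_t(y1)\le C$, then (9) and the induction hypothesis for $y1$ give

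$$\begin{aligned}\Phi_s(y)&\ge\tfrac12\big(C+\eta W(y0)\big)+2^{-\theta}\Phi_s(y1)-\big(2^{-\theta}-\tfrac12\big)C\\&\ge\eta W(y)+(1-2^{-\theta})\,C+2^{-\theta}C\,I(y1).\end{aligned}$$

In this case $I(y)\le I(y1)$, so the claim follows.

Now take $y=\sigma$. If Visit$(\sigma)$ returned, some leaf would have been rejected, and (10) would give $\Phi(\sigma)>C$. The search therefore waits forever at some leaf $\sigma z$, and $\Phi(\sigma z)\le C+\eta$.

Equation 10 also gives $W(\sigma)\le C/\eta$. So the suffixes of all visited leaves have total $\mu$-weight at most $1+C/\eta$. Divide their weights by this number and apply (F1). On inputs that violate the hypothesis, the list is simply cut off before its total weight exceeds 1. ∎

*Proof of Theorem 5.* On the empty string, $\Phi\le2$. For $j=1,2,\ldots$, append a block of length $j$ supplied by Lemma 4, with $C=3-1/j$ and $\eta=1/j-1/(j+1)$. Let $X$ be the resulting sequence.

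At the end of every block, $\Phi<3$. A value $v_q\ge4$ would have been frozen and counted there, so no such value occurs along $X$. Thus

$$w_q\,M_q(X_{1:n})^\theta<4\qquad\text{for all }q\text{ and }n.$$

By (3), every partial theory for $X$ has $q(X_{1:n})=O(2^{-n})$. Moreover, an eligible program with $\ell(q)>L$ has score

$$\lambda\ell(q)-\log q(X_{1:n})>n-1+\lambda(c-2)>n+\lambda\ell(u).$$

It is therefore never selected, and $R_\lambda^*$ settles.

The first $n$ bits consist of $O(\sqrt n)$ complete blocks and $O(\sqrt n)$ further bits. Concatenating the conditional descriptions from Lemma 4 gives

$$K(X_{1:n})\le-\log\mu(X_{1:n})+O(\sqrt n\log n).$$

Since $u$ is optimal on $X$, (F5) gives $-\log\mu(X_{1:n})=\frac12(1+\theta)n+o(n)$. ∎

## 6. SUMMARY AND DISCUSSION

This paper has determined what can be concluded from the convergence of Pednault's rule. The theories on which it settles always meet the original gambling criterion: no other theory beats them by more than a constant factor. They need not meet the stronger criterion on which the convergence theorem is based. A partial theory can assign the data the square root of the probability they assign, and, up to a constant factor, no more. Every unbounded surcharge $h$ of the kind in Definition 1 opens a gap between the two criteria, however slowly it grows.

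One quantity remains undetermined. Suppose that $R_\lambda^*$ settles on $X$ and no partial theory has unbounded winnings there. Comparison with the theory that stakes everything on $X_{1:n}$ then gives $K(X_{1:n})\ge n/\lambda-O(1)$. When partial theories are admitted, the largest fraction that Pednault's rule can overlook therefore lies between one quarter and one half. Its exact value is not established here.

The results also bear on the question with which Pednault's paper closes, whether apparent randomness belongs to the world or to the observer. If the data do not compute the halting problem, Theorem 3 shows that a settled rule is right: the data are Martin-Löf random for the theories it keeps selecting. If they do compute it, an observer who applies the rule perfectly may report coin flips forever, while every second observation follows from the past by a fixed algorithm.
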